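# Response of the random bipartite matching model to a change of the disorder: exact solution in the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the ground states of two correlated copies of the random bipartite matching model with exponential or uniform interactions. The size $N$ tends to infinity first, and the perturbation tends to zero afterwards. When a fraction $\varepsilon$ of the rows is drawn anew, the fraction of changed pairs is asymptotically $\frac{\pi}{4}\sqrt{3\varepsilon}$, and the length of the rearrangement started by one new row has an explicit limit law. When each interaction receives a reflected symmetric noise of fixed shape and standard deviation $\sigma/N$, this fraction is asymptotically a constant times $\sigma^{2/3}$. Both exponents come from one formula. It bounds the response to every symmetric entrywise coupling that has a local limit, and it gives the true order under a polynomial growth condition.

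## 1. The Model

There are $N$ men and $N$ women, and marrying man $i$ to woman $j$ costs $J_{ij}$. The costs are independent, and either all exponential with mean one or all uniform on $[0,1]$. The ground state $\pi$ is the almost surely unique permutation minimizing $\sum_iJ_{i\pi(i)}$.

The ground state energy is well understood. Mézard and Parisi [1] predicted its limit $\zeta(2)$, and Parisi [2] conjectured the exact mean $\sum_{k\le N}k^{-2}$ for exponential costs. Dotsenko [3] reduced this conjecture to a comparison of matrices which agree outside certain rows. He pointed out that their ground states can be very different, and argued that the common rows nevertheless cancel in the mean energy. Complete proofs were given by Aldous [4] for the limit and in [5, 6] for finite $N$. Recent work determines the distribution of the energy [7], its Gaussian fluctuations [8], and its mean for general costs [9].

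We study the question which that cancellation sets aside: how different are the two ground states? In spin glass theory this is the problem of disorder chaos [10].

Let $J'$ be a second matrix, such that the pairs $(J_{ij},J'_{ij})$ are independent and the following conditions hold.

* In the first $\lfloor\varepsilon N\rfloor$ rows, where $0\le\varepsilon<1$, the entries of $J'$ are drawn anew. We call these men *new* and the others *old*.
* In the old rows the pairs have a common law, which is symmetric under exchange of the two entries. For almost every $w\ge0$, the law of $N(J'_{ij}-J_{ij})$ given $NJ_{ij}=w$ converges to that of a variable $Z_w\in[-w,+\infty]$.

Thus $J'$ has the same law as $J$. There are three basic examples.

* *Renewal.* Each entry of an old row is drawn anew with probability $p$. Then $Z_w=\infty$ with probability $p$, and $Z_w=0$ otherwise.
* *Additive noise.* For uniform costs, $J'_{ij}$ is $J_{ij}+\tau\zeta_{ij}/N$ reflected into $[0,1]$, where the $\zeta_{ij}$ are independent copies of a symmetric variable $\zeta$. For exponential costs the same operation is applied to $1-e^{-J_{ij}}$. Then $Z_w=|w+\tau\zeta|-w$.
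* *Gaussian coupling.* Here $J_{ij}=|G|^2$ and $J'_{ij}=|\sqrt{1-\tau/N}\,G+\sqrt{\tau/N}\,G'|^2$, with independent standard complex Gaussians $G,G'$. Then $Z_w=|\sqrt w+\sqrt\tau\,G'|^2-w$.

Let $\pi'$ be the ground state of $J'$. The quantity to be found is
$$d_N=\frac1N\,\#\{i:\pi(i)\ne\pi'(i)\}.\tag{1}$$

Qualitative stability is known. Aldous [4] proved that nearly optimal matchings are close to the optimal one, and Chatterjee and Ray [11] proved stability under the renewal of one entry. Excitations of a single matrix were studied numerically in [12] and through coupled cavity equations in [13]. The combinatorics of deleting one row is described in [14]. To our knowledge, the rate at which $\lim d_N$ vanishes has not been determined for any of the perturbations above.

To state the results, put
$$f(s)=\frac1{1+e^s},\qquad F=1-f,\qquad g=fF,\qquad k(w)=2\int g(w-t)g(t)\,dt .\tag{2}$$
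Integrals without limits are over $\mathbb R$, except that $w$ always runs over $[0,\infty)$. The function $g$ is the logistic density. The function $k$ is a decreasing probability density on $[0,\infty)$, with $k(w)\asymp(1+w)e^{-w}$. For $\alpha\in\{0,1\}$ we write $\bar\alpha=1-\alpha$.

**Theorem 1.** *Under the above conditions, $d_N$ converges in probability to a constant $d$. For renewal with $\varepsilon+p>0$ this constant is found as follows. Put $\rho_0=1-p$ and $\rho_1=(1-p)(1-\varepsilon)$. For each real $x$ the system*
$$\xi_\alpha(s,x)=\int_{x-s}^\infty f(t)\left[1-\rho_\alpha e^{-\xi_{\bar\alpha}(t,x)}\right]dt,\qquad\alpha=0,1,\tag{3}$$
*has exactly one nonnegative solution. There are independent pairs $(X_\alpha,X'_\alpha)$ with $\mathbf P(X_\alpha>s,\,X'_\alpha>s-x)=f(s)e^{-\xi_\alpha(s,x)}$, and*
$$d=1-\rho_1\,\mathbf E\min(X_0+X_1,\,X'_0+X'_1)_+ .$$

For any nonzero perturbation, define its *strength* $\delta$ as the unique positive solution of
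$$\delta^2=\varepsilon+\int k(w)\,\mathbf E\,\omega(Z_w)\,dw,\qquad\omega(z)=\min\left(\frac{z^2}{\delta},\,|z|,\,1\right).\tag{4}$$

**Theorem 2.** *There is an absolute constant $C$ such that $d\le C\delta$. Conversely, for every $b\ge1$ there are $c_b,\delta_b>0$ such that $d\ge c_b\delta$ whenever $\delta\le\delta_b$ and*
$$\mathbf E\,\omega(Z_w)\le b(1+w)^b\,\delta^2\quad\text{for almost all }w.\tag{5}$$

Condition (5) holds for renewal with $b=1$. It holds for every additive noise with $b=2$, because $\mathbf E\omega(Z_w)$ then lies between $\frac12\mathbf E\omega(\tau\zeta)$ and $\mathbf E\omega(\tau\zeta)$. For example, let $\varepsilon=0$ and $\mathbf P(|\zeta|>t)\asymp t^{-\beta}$ at infinity. As $\tau\to0$, the order of $d$ is $\tau^{\beta/2}$ for $0<\beta<1$, $\sqrt{\tau\ln(1/\tau)}$ for $\beta=1$, and $\tau^{\beta/(\beta+1)}$ for $1<\beta<2$.

**Theorem 3.** *(a) For renewal, as $\varepsilon+p\to0$,*
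$$d\sim\frac\pi4\sqrt{3(\varepsilon+2p)}.\tag{6}$$

*(b) Let $\varepsilon=0$ and $0<\sigma^2=\int k\,\mathbf EZ_w^2\,dw\to0$. Assume that $\mathbf EZ_w^2\le b(1+w)^b\sigma^2$ with a fixed $b$, and that $\int k\,\mathbf E[Z_w^2;|Z_w|>t\sigma^{2/3}]\,dw=o(\sigma^2)$ for every $t>0$. Then*
$$d\sim\frac{(3\sigma^2)^{1/3}}{8}\int\left(1-Y'(t)^2\right)dt,\tag{7}$$
*where $Y$ is the unique solution of $Y''=Y^2-t^2$ with $Y\ge|t|$ and $Y-|t|\to0$ at $\pm\infty$.*

Part (b) applies as $\tau\to0$ to additive noise with $\mathbf E\zeta^2=1$, where $\sigma\sim\tau$. It also applies to the Gaussian coupling, where $\sigma^2\sim4\tau$. The equation for $Y$ is known from the theory of reaction fronts [15].

When only rows are renewed, we can also describe the individual rearrangements. Choose a new man $i_0$ uniformly. Let $i_{t+1}=\pi^{-1}(\pi'(i_t))$ be the former husband of the new wife of $i_t$. Let $\ell$ be the first $t\ge1$ for which $i_t$ is new.

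**Theorem 4.** *For renewal with $p=0$ and every $\mu>0$,*
$$\lim_{\varepsilon\to0}\lim_{N\to\infty}\mathbf E\exp\left(-4\mu\sqrt{\varepsilon/3}\;\ell\right)=\exp\left(-\int\frac{\mu\,dt}{\mu+\cosh t}\right).\tag{8}$$
*For $\mu<1$ the integral equals $2\mu\arccos\mu/\sqrt{1-\mu^2}$.*

Finally, approximate each indicator $\mathbf 1(\pi(i)=j)$ by a sum of functions depending on at most $r$ entries each. Let $Ne_N(r)$ be the least possible mean square error, summed over $i,j$.

**Corollary.** *The limit $e(r)=\lim_Ne_N(r)$ exists, and $e(r)\sim\sqrt{3\pi/(8r)}$ as $r\to\infty$.*

We start from Aldous's infinite tree. The recursion for a pair of cavity fields on it, with identical weights in both copies, was studied by Aldous and Bandyopadhyay [16, 17]. A related linear operator appears in Wästlund's proof of replica symmetry [18]. Our main tool is an exact sum rule for two different sets of weights, in which all first-order terms cancel.

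## 2. The Proof

We use one known result about a single matrix. Let $T$ be the rooted tree in which the weights from each vertex to its children form an independent Poisson process of rate one on $(0,\infty)$.

*For neighbours $u,v$ in $T$ there is a field $X_{u\to v}$, which is a fixed measurable function of the weighted branch starting at $u$ and pointing away from $v$. If $u$ is a child of $v$, then $\mathbf P(X_{u\to v}>s)=f(s)$. Almost surely*
$$X_{u\to v}=\min_{c\sim u,\ c\ne v}\,(w_{uc}-X_{c\to u}).\tag{9}$$
*Joining each $u$ to the neighbour $c$ which minimizes $w_{uc}-X_{c\to u}$ gives a perfect matching. Seen from a uniform vertex, the graph with weights $NJ_{ij}$ and its ground state converge locally in law to $T$ with this matching.*

The construction is due to Aldous [4] and the measurability to Bandyopadhyay [17]. See Salez and Shah [19] for the combined statement.

Now give each edge the two weights $(w,w')=(NJ_{ij},NJ'_{ij})\in[0,\infty]^2$. At an old man these pairs converge to a Poisson process with a symmetric intensity $\nu_0$. On $\{w<\infty\}$ this intensity is $dw\,\mathbf P(w+Z_w\in dw')$. At a new man they converge to the process with $Z_w\equiv\infty$, whose intensity we call $\nu_\infty$. At a woman the intensity is $\nu_1=(1-\varepsilon)\nu_0+\varepsilon\nu_\infty$. We write $Z^\alpha_w$ for the increment belonging to $\nu_\alpha$.

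The entries are independent, so the usual exploration of the edges with $\min(w,w')$ below a cutoff shows that the doubly weighted graph converges locally to the corresponding Poisson tree. For either weight alone, the edges on which that weight is finite form copies of $T$.

A measurable rule can be approximated in probability by continuous rules depending on a bounded neighbourhood. Hence, for large $N$, a local rule reproduces $\pi$ from $J$ outside an arbitrarily small expected fraction of the vertices. The same rule reproduces $\pi'$ from $J'$. Therefore the two ground states converge jointly to the two matchings of the tree. Also, $d_N$ is approximated in mean by averages of local functions. Neighbourhoods of two uniform vertices are asymptotically independent, so $d_N$ converges in probability to a constant $d$.

Let $(X_0,X'_0)$ be the two fields sent to the parent by an old man, and $(X_1,X'_1)$ those sent by a woman. Each pair is exchangeable and has logistic marginals. By (9),
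$$(X_\alpha,X'_\alpha)\overset{\rm law}=\Big(\min_i(w_i-V_i),\ \min_i(w'_i-V'_i)\Big).\tag{10}$$
Here $(w_i,w'_i)$ is a Poisson process of intensity $\nu_\alpha$, and the $(V_i,V'_i)$ are independent copies of $(X_{\bar\alpha},X'_{\bar\alpha})$. New men need no separate equation. An edge to a new man has only one finite weight, so only a logistic marginal of his fields enters.

Take the two pairs independent, and put $S=X_0+X_1$ and $S'=X'_0+X'_1$. A new man changes his partner with probability one. For an old man we apply the Mecke formula to the edge which he uses in the first matching. This gives
$$d=\varepsilon+(1-\varepsilon)\int\mathbf P(S>w,\ S'\le w+Z_w)\,dw,\qquad\int\mathbf P(S>w)\,dw=1,\tag{11}$$
where $Z_w$ is independent of the fields. Note that $S$ has density $k/2$, and that $\mathbf P(S>w)\asymp k(w)$ for $w\ge0$.

**The closed equation.** Define
$$\phi_\alpha(s,x)=\mathbf P(X_\alpha>s,\ X'_\alpha\le s-x),\qquad\phi_\alpha(s,-\infty)=f(s).$$
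This event requires two things. First, no child has $w-V\le s$, which has probability $f(s)$. Second, some child has $w-V>s$ and $w'-V'\le s-x$. These conditions concern disjoint regions of the Poisson process, so they are independent. To compute the intensity $\xi_\alpha$ of the second region, exchange the two copies. We obtain
$$\phi_\alpha(s,x)=f(s)\left(1-e^{-\xi_\alpha(s,x)}\right),\qquad\xi_\alpha(s,x)=\int\mathbf E\,\phi_{\bar\alpha}(w+x-s,\ x-Z^\alpha_w)\,dw .\tag{12}$$

For renewal, (12) is (3), and (11) is the formula of Theorem 1. Only uniqueness remains, and it is immediate if some $\rho_\alpha$ vanishes.

Otherwise, note that the right side of (3) is increasing in $\xi$ and bounded by $\Lambda(s-x)$, where $\Lambda(s)=\ln(1+e^s)$. Iteration from this bound decreases to a largest solution $\hat\xi$. Let $\xi$ be any nonnegative solution, and put $h=1-e^{-\xi}$ and $\hat h=1-e^{-\hat\xi}$. The kernel $f(s)f(t)\mathbf 1(s+t>x)$ is symmetric and integrable, so (3) gives
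$$\sum_\alpha\frac1{\rho_\alpha}\int f\,(h_\alpha\hat\xi_\alpha-\hat h_\alpha\xi_\alpha)\,ds=\sum_\alpha\Big(\frac1{\rho_\alpha}-1\Big)\int f(s)\Lambda(s-x)(h_\alpha-\hat h_\alpha)\,ds .$$
The left side is nonnegative because $\xi/(1-e^{-\xi})$ increases. The right side is nonpositive. Since $\rho_1<1$, we get $\xi_1=\hat\xi_1$, and then $\xi_0=\hat\xi_0$. This proves Theorem 1.

**The sum rule.** Put
$$a_\alpha(x)=\int F(s)\phi_\alpha(s,x)\,ds=\int g(s)\left(1-e^{-\xi_\alpha(s,x)}\right)ds .$$
Multiply the second equation of (12) by $g(s)$ and integrate, using $\int g(w+x-t)\,dw=F(t-x)$. Subtract $a_\alpha(x)$ and sum over $\alpha$. The result is the exact identity
$$\sum_\alpha\int\Big\{g(s)\left(\xi_\alpha-1+e^{-\xi_\alpha}\right)+[F(s)-F(s-x)]\,\phi_\alpha\Big\}\,ds=R(x).\tag{13}$$
On the left, $\xi_\alpha$ and $\phi_\alpha$ are taken at $(s,x)$. On the right,
$$R(x)=\sum_\alpha\int\mathbf E\,r_{\bar\alpha}(x,w,Z^\alpha_w)\,dw,\qquad r_\alpha(x,w,z)=\int g(w+x-t)\,[\phi_\alpha(t,x-z)-\phi_\alpha(t,x)]\,dt .$$
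All these integrals converge absolutely because $\phi_\alpha\le f$. The left side of (13) is quadratic in the small quantities $\xi$, $\phi$ and $x$, while the right side vanishes when there is no perturbation.

From now on $\delta\le1$, since the upper bound of Theorem 2 is trivial otherwise. Definition (4) and the Cauchy–Schwarz inequality give
$$\int k\,\mathbf E\,\omega(Z^\alpha_w)\,dw\le\delta^2,\qquad\int k\,\mathbf E(|Z^\alpha_w|\wedge1)\,dw\le2\delta^{3/2}.\tag{14}$$
In Appendix A we deduce from (13) that, with an absolute constant,
$$a_\alpha(0)\le C\delta.\tag{15}$$

Replacing $Z_w$ by zero changes the integrand in (11) by at most $Ck(w)\mathbf E(|Z_w|\wedge1)$. Since $\varepsilon\le\delta^2$, it follows that
$$d=\mathbf E(S_+-S'_+)_++O(\delta^{3/2}).\tag{16}$$
Now pass from $S$ to $S'$ by changing one field at a time. For $x\ge0$,
$$\mathbf E\big[(X_0+X_1)_+-(X'_0+x+X_1)_+\big]_+=\int\phi_0(s,x)\,\mathbf P(X_1>-s)\,ds=a_0(x),$$
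and the other field gives $a_1(x)$ in the same way. Hence
$$\mathbf E(S_+-S'_+-2x)_+\le a_0(x)+a_1(x),\qquad x\ge0.\tag{17}$$
Equations (15)–(17) with $x=0$ prove the upper bound of Theorem 2.

**The scaling limit.** Take any sequence of perturbations with $\delta\to0$ which satisfies (5) with a fixed $b$. Appendix A shows that, along a subsequence, there is a nonnegative, nonincreasing Lipschitz function $A$ such that
$$\delta^{-1}\xi_\alpha(s,\delta y)\to A(y)F(s),\qquad\xi_\alpha(s,\delta y)\le C\delta(1+s_+)^{b+1}.\tag{18}$$
The limit holds for all $s,y$, and the bound is uniform for bounded $y$. In particular,
$$\delta^{-1}\phi_\alpha(s,\delta y)\to A(y)g(s),\qquad\delta^{-1}a_\alpha(\delta y)\to A(y)/2 .$$
Since $\int gF^2=\frac13$ and $\int g^2=\frac16$, the sum rule gives
$$\delta^{-2}R(\delta y)\to\tfrac13A(y)\,(A(y)+y),\tag{19}$$
boundedly on compact sets.

The limit of $R$ is simplest for renewal. There $\delta^2=\varepsilon+p$, and for $x=O(\delta)$,
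$$R(x)=\sum_\alpha(1-\rho_\alpha)\int F(t-x)\,[f(t)-\phi_{\bar\alpha}(t,x)]\,dt=(\varepsilon+2p)(1+O(\delta)).$$
Along a subsequence on which $(\varepsilon+2p)/\delta^2\to c\in[1,2]$, we therefore have
$$A(A+y)=3c,\qquad A(y)=\tfrac12\left(\sqrt{y^2+12c}-y\right).\tag{20}$$

For the general case put $\Delta_zA(y)=A(y+z)+A(y-z)-2A(y)$. Appendix B shows that along a further subsequence, in the sense of distributions,
$$\tfrac13A(A+y)=c+\int_{[0,\infty)}\frac{\Delta_zA(y)}{2\min(z^2,z)}\,m(dz).\tag{21}$$
At $z=0$ the integrand means $A''/2$. The measure $m$ is the weak limit on $[0,\infty]$ of
$$m_\delta(\cdot)=\frac1{2\delta^2}\sum_\alpha\int k(w)\,\mathbf E\big[\omega(Z^\alpha_w);\ |Z^\alpha_w|/\delta\in\cdot\,\big]\,dw,\tag{22}$$
so its total mass lies in $[\frac12,1]$. The constant $c$ lies between two positive multiples of $m(\{\infty\})$.

Test (21) against the translates of one smooth nonnegative bump function. The right side stays bounded, because $A$ is Lipschitz. Hence $A(y)\to0$ as $y\to+\infty$. Exchangeability gives
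$$\phi_\alpha(s,x)-\phi_\alpha(s-x,-x)=f(s)-f(s-x),$$
and in the limit this becomes $A(-y)=A(y)+y$.

We can now identify $A$. Let $\chi\ge0$ be Lipschitz with compact support. For $y_1<y_2$,
$$\frac1\delta\int\chi(s)\,[\phi_\alpha(s,\delta y_1)-\phi_\alpha(s,\delta y_2)]\,ds=\int_{y_1}^{y_2}\mathbf E\big[\chi(X'_\alpha+\delta y);\ X_\alpha-X'_\alpha>\delta y\big]\,dy.\tag{23}$$
The left side tends to $(A(y_1)-A(y_2))\int\chi g$. On the right, $\chi(X'_\alpha+\delta y)$ can be replaced by $\chi(X'_\alpha)$, and the integrand is then monotone in $y$. So $A$ is convex, and the integrand tends to $-A'(y)\int\chi g$ wherever $A'$ exists.

By the preceding paragraph, $-A'$ decreases from one to zero. Thus $A(y)=\mathbf E(D-y)_+$ for a symmetric variable $D$. Moreover $(X_\alpha-X'_\alpha)/\delta$ converges in law to $D$, and is asymptotically independent of $X'_\alpha$.

By (17) and $A(+\infty)=0$, the variables $(S_+-S'_+)_+/\delta$ are uniformly integrable. Also $\mathbf P(S'>0)=\frac12$. With $D_0,D_1$ independent copies of $D$, equation (16) therefore gives
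$$\frac d\delta\to\frac12\,\mathbf E(D_0+D_1)_+=\frac12\int\mathbf P(D>y)\,\mathbf P(D\le y)\,dy.\tag{24}$$

This limit is positive. Otherwise $D=0$ and $A(y)=(-y)_+$, so the left side of (21) vanishes. The right side is then a nonzero positive measure, since $m\ne0$. Hence no sequence satisfying (5) can have both $\delta\to0$ and $d/\delta\to0$. This completes the proof of Theorem 2.

For renewal, (20) shows that the last integrand in (24) is $3c/(y^2+12c)$. Thus $d/\delta\to\frac\pi4\sqrt{3c}$. Every sequence has a subsequence of this kind, which proves (6).

Under the assumptions of Theorem 3(b), the bound $\omega(z)\le z^2/\delta$ gives $\delta^3\le\sigma^2$. Then (4) gives
$$\delta^2\ge\sigma^{-2/3}\int k\,\mathbf E[Z_w^2;|Z_w|\le\sigma^{2/3}]\,dw\sim\sigma^{4/3}.$$
So $\delta\sim\sigma^{2/3}$, and (5) holds with a fixed constant. The tail assumption makes $m$ the unit mass at zero, and (21) becomes
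$$\tfrac32A''=A(A+y).$$
Put $\lambda=3^{1/3}$ and $2A(y)+y=\lambda Y(y/\lambda)$. Then $Y$ has all the properties listed in Theorem 3, and $\mathbf P(D\le\lambda t)=(1+Y'(t))/2$. If $Y_1,Y_2$ are two such solutions, their difference $W$ satisfies $W''=(Y_1+Y_2)W$. Thus $W^2$ is convex and vanishes at $\pm\infty$, so $W=0$. Substitution into (24) proves (7).

Theorem 4 is proved in Appendix C.

For the Corollary, take renewal with $\varepsilon=0$. It multiplies the component of order $l$ in the Hoeffding decomposition by $(1-p)^l$. The squared norms of the indicators sum to $N$, so
$$\frac{\mathbf Ed_N}{p}=\sum_{r\ge0}e_N(r)(1-p)^r .$$
The coefficients lie in $[0,1]$, and the left side converges for all $0<p<1$. Hence each coefficient converges. The sequence $e(r)$ is nonincreasing, and by (6) its generating function is asymptotic to $\frac\pi4\sqrt{6/p}$. The Tauberian theorem for power series [20, XIII.5] gives $e(r)\sim\frac\pi4\sqrt{6/(\pi r)}$, as claimed.

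The order of the limits is a restriction of all these results. They do not cover a prescribed number $o(N)$ of new rows, in particular the finitely many rows compared in [3]. We have also used throughout that the two matrices have the same law.

## 3. Appendix A

Here we prove (15) and (18).

The field $X'_\alpha$ has density $g$, and $|g'|\le g$. Therefore
$$|\phi_\alpha(t,x_1)-\phi_\alpha(t,x_2)|\le Cg(t)\,|x_1-x_2|,\qquad|x_1|,|x_2|\le2.\tag{25}$$
Put
$$u_\alpha(w,x)=\int g(w-t)\phi_\alpha(t,x)\,dt.$$
On $[-2,2]$, the function $u_\alpha(w,\cdot)$ has Lipschitz constant $Ck(w)$, and $a_\alpha$ has Lipschitz constant $C$. Using (25) for $|z|\le1$ and $0\le\phi_\alpha\le f$ for $|z|>1$, we get
$$|r_\alpha(x,w,z)|\le Ck(w)\,(|z|\wedge1),\qquad|x|\le1.\tag{26}$$

Small increments have a further cancellation. For $|x|,|z|\le1$, replace the factors $g(w+x-t)$ and $g(w+z+x-t)$ by $g(w-t)$. By (25),
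$$r_\alpha(x,w,z)+r_\alpha(x,w+z,-z)=\Delta_zu_\alpha(w,x)+O\big(k(w)(z^2+|xz|)\big),$$
where $\Delta_z$ acts on $x$. The symmetry of $\nu_\alpha$ means invariance under $(w,z)\mapsto(w+z,-z)$.

For $1\le K\le1/\delta$, let $R_K$ be the part of $R$ coming from $|Z^\alpha_w|\le K\delta$. On this range $z^2\le K\delta\,\omega(z)$. Thus (14) gives
$$R_K(x)=\frac12\sum_\alpha\int\mathbf E\big[\Delta_{Z^\alpha_w}u_{\bar\alpha}(w,x);\ |Z^\alpha_w|\le K\delta\big]\,dw+O\big(K\delta^3+|x|\delta^{3/2}\big).\tag{27}$$

Now average (13) over $0\le x\le\delta$. By (26) and (14), $|R-R_1|\le C\delta^2$. For $|z|\le\delta$, the integral of $\Delta_zu_\alpha(w,\cdot)$ over $[0,\delta]$ is a difference of two second differences of a primitive of $u_\alpha(w,\cdot)$. It is therefore $O(k(w)z^2)$. By (27) and (14), the average of $R$ is $O(\delta^2)$.

On the left of (13), the second term is nonnegative for $x\ge0$. In the first term,
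$$\xi-1+e^{-\xi}\ge\tfrac12(1-e^{-\xi})^2.$$
By Jensen's inequality and the monotonicity of $a_\alpha$, the left side is at least $\frac12\sum_\alpha a_\alpha(\delta)^2$. Hence $a_\alpha(\delta)\le C\delta$, and the Lipschitz bound gives (15). Condition (5) has not been used.

Now assume (5), and let $x=\delta y$ with $y$ bounded. Constants may depend on $b$ and on the range of $y$. As in (14),
$$\mathbf E(|Z^\alpha_w|\wedge1)\le C(1+w)^b\delta^{3/2}.$$
Also $|\phi_\alpha(t,x-z)-\phi_\alpha(t,x)|\le Cf(t)(|z|\wedge1)$. So (12) implies
$$\xi_\alpha(s,x)=\int_{x-s}^\infty\phi_{\bar\alpha}(t,x)\,dt+O\big(\delta^{3/2}(1+s_+)^{b+1}\big).\tag{28}$$
For $s\le0$ the integral is at most $a_{\bar\alpha}(x)/F(-1)\le C\delta$. Hence $\phi_\alpha(s,x)\le C\delta$ for $s\le0$ and both $\alpha$. For $s>0$ the integral is then at most $C\delta(1+s)$. This proves the bound in (18).

By the Arzelà–Ascoli theorem, choose a subsequence along which $2a_0(\delta y)/\delta$ converges locally uniformly. Its limit $A$ is nonnegative, nonincreasing and Lipschitz.

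Fix $y$. By (28), the functions $\xi_\alpha(\cdot,\delta y)/\delta$ are locally within $o(1)$ of a bounded, uniformly Lipschitz family. By dominated convergence, any subsequential limits $h_0,h_1$ grow at most polynomially and satisfy
$$h_\alpha(s)=\int_{-s}^\infty f(t)h_{\bar\alpha}(t)\,dt.\tag{29}$$
Thus $h'_\alpha(s)=f(-s)h_{\bar\alpha}(-s)$. It follows that
$$f(s)h_0(s)-f(-s)h_1(-s)$$
has zero derivative. It tends to zero at $+\infty$, so it vanishes. Hence $h'_0=fh_0$, and $h_0,h_1$ are the same multiple of $F$. Since $\int gF=\frac12$, the definition of $A$ identifies this multiple as $A(y)$. All subsequential limits agree, and (18) follows.

## 4. Appendix B

Here we prove (21) by computing the limit of $\delta^{-2}\int\chi(y)R(\delta y)\,dy$, where $\chi$ is smooth with compact support.

Pass to a subsequence along which $m_\delta\to m$. Let $K\ge1$ run through an unbounded countable set of continuity points of $m$.

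**Small increments.** The error in (27) is $o(\delta^2)$ for fixed $K$. In the main term, move the second difference onto $\chi$. By (18),
$$\delta^{-1}u_\alpha(w,\delta y)\to\tfrac12k(w)A(y)$$
locally uniformly in $y$, for each $w$. Both sides are $O(e^{-w/2})$, because $f(t)(1+t_+)^{b+1}\le Ce^{-t/2}$. Furthermore, for $0\le z\le K$,
$$\|\Delta_z\chi\|_1\le C\min(z^2,z),\qquad\omega(\delta z)=\delta\min(z^2,z).$$
By (5) and dominated convergence in $w$, we may replace $u_\alpha/\delta$ by its limit. This gives
$$\delta^{-2}\int\chi(y)R_K(\delta y)\,dy=\int_{[0,K]}\frac{\int A\,\Delta_z\chi\,dy}{2\min(z^2,z)}\,m_\delta(dz)+o(1).\tag{30}$$
The integrand is continuous on $[0,\infty)$, with the value $\frac12\int A\chi''$ at zero. It is bounded, uniformly over translates of $\chi$, because one of the two differences can be moved onto the Lipschitz function $A$. So we may replace $m_\delta$ by $m$, and later let $K\to\infty$.

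**Large increments.** We compare $\phi_\alpha$ with its value for identical copies,
$$\phi^*(t,v)=f(t)-f\big(t+(-v)_+\big).$$
For every $v\ge-\infty$,
$$0\le\phi_\alpha(t,v)-\phi^*(t,v)\le\phi_\alpha(t,0).\tag{31}$$
For $v\ge0$ this is monotonicity. For $v<0$ the difference equals
$$\mathbf P(X'_\alpha\le t<X_\alpha)-\mathbf P(X_\alpha\le t<X'_\alpha\le t-v),$$
and exchangeability gives (31).

Also $|\partial_v\phi^*(t,v)|\le f(t)$. Combining this with (31) and (18), we obtain, uniformly in $z$ and for bounded $y$,
$$r_\alpha(\delta y,w,z)=\gamma(w,z)+O(\delta e^{-w/2}),\qquad\gamma(w,z)=\mathbf P(w<S\le w+z_+).$$
By (5), $\mathbf P(|Z^\alpha_w|>K\delta)\le C(1+w)^b\delta/K$. Hence
$$\delta^{-2}(R-R_K)(\delta y)=\delta^{-2}\sum_\alpha\int\mathbf E\big[\gamma(w,Z^\alpha_w);\ Z^\alpha_w>K\delta\big]\,dw+O(1/K),\tag{32}$$
where the implied constant does not depend on $K$.

The main term in (32) does not depend on $y$. For $z>0$ we have $\gamma(w,z)\asymp k(w)(z\wedge1)$. In (22), negative increments contribute no more than positive ones, because $\nu_\alpha$ is symmetric and $k$ decreases. So the main term lies between two positive multiples of $m_\delta((K,\infty])$.

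Along a diagonal subsequence the main term converges for each of our values of $K$. As $K\to\infty$ these limits decrease to a constant $c$ comparable to $m(\{\infty\})$. Adding (30) and (32) and using (19) proves (21).

## 5. Appendix C

Here we prove Theorem 4. We have $\rho_0=1$, $\rho_1=1-\varepsilon$ and $\delta=\sqrt\varepsilon$. By (20) with $c=1$,
$$M(y):=2A(y)+y=\sqrt{y^2+12},\qquad MA'+A=0 .$$
Put $\kappa=2\mu/\sqrt3$ and $\theta=e^{-\kappa\delta}$.

From a vertex of the tree, descend to the child which attains the minimum in (10) for the second weights. Next use the first weights, and continue alternately. Stop after crossing an edge with one infinite weight. Let $L$ be the number of steps, with $\theta^L=0$ if the descent never stops. Define $L'$ in the same way, starting with the first weights. Exchanging the copies exchanges $L$ and $L'$.

A vertex which is not matched to its parent is matched to its minimizing child. So the chain started by a new man at the root is such a descent. Its first step leads to a woman, and it continues from her for $L'$ steps. By the Mecke formula, her branch is weighted by $\int f(w-X'_1)\,dw=\Lambda(X'_1)$. Local convergence and exchangeability give
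$$\lim_N\mathbf E\,\theta^{2\ell}=\theta\,\mathbf E\big[\Lambda(X_1)\,\theta^{L}\big].\tag{33}$$

Define
$$\psi_\alpha(s,x)=\mathbf E\big[\theta^L;\ X_\alpha>s,\ X'_\alpha\le s-x\big].$$
Consider the children counted by $\xi_\alpha(s,x)$. Give such a child the weight $\theta^{L'}$ if both weights of its edge are finite, and the weight one otherwise. Their weighted intensity is
$$\eta_\alpha(s,x)=\int_{x-s}^\infty\big[\rho_\alpha\psi_{\bar\alpha}(t,x)+(1-\rho_\alpha)f(t)\big]\,dt.\tag{34}$$
As measures in $x$, we have $0\le-d\eta_\alpha\le-d\xi_\alpha$ and $0\le-d\psi_\alpha\le-d\phi_\alpha$.

Apply the Mecke formula to the minimizing child for the second weights. If its value is $s-v$, the other children satisfy the required inequalities with probability $f(s)e^{-\xi_\alpha(s,v)}$. Hence
$$\psi_\alpha=\theta f\,(\eta_\alpha-Q_\alpha),\qquad Q_\alpha(s,x)=\int_x^\infty\big(1-e^{-\xi_\alpha(s,v)}\big)\big(-d_v\eta_\alpha(s,v)\big),\tag{35}$$
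and $0\le Q_\alpha\le\xi_\alpha^2/2$.

The compactness argument at the end of Appendix A now applies to $\eta_\alpha$, since (34) and (35) again lead to (29). Along a subsequence,
$$\delta^{-1}\eta_\alpha(s,\delta y)\to B(y)F(s),\qquad\delta^{-1}\psi_\alpha(s,\delta y)\to B(y)g(s),$$
where $B$ is nonincreasing and Lipschitz, and $0\le B\le A$. Moreover,
$$\delta^{-2}Q_\alpha(s,\delta y)\to F(s)^2\int_y^\infty A\,(-dB).$$
On a bounded interval $[y,K]$, this holds because the monotone functions involved converge uniformly. The remaining part is at most $\xi_\alpha(s,K\delta)^2/(2\delta^2)$. Its limit is at most $A(K)^2/2$, which vanishes as $K\to\infty$.

Multiply (34) by $g(s)$, integrate, and sum over $\alpha$. Using (35), we get the weighted sum rule
$$\sum_\alpha\int\Big\{\big[\theta^{-1}F(s)-F(s-x)\big]\psi_\alpha+gQ_\alpha\Big\}\,ds=\varepsilon\int F(s-x)\,(f-\psi_0)\,ds .$$
Put $x=\delta y$ and divide by $\delta^2$. Dominated convergence, justified by (18), gives
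$$(3\kappa+y)B(y)+2\int_y^\infty A\,(-dB)=3.\tag{36}$$

Differentiation yields $(M+3\kappa)B'+B=0$. As $y\to+\infty$, (36) gives $yB\to3$, and also $yA\to3$. Therefore
$$\frac{B(y)}{A(y)}=\exp\left(-\int_y^\infty\Big[\frac1{M(v)}-\frac1{M(v)+3\kappa}\Big]dv\right).\tag{37}$$
In particular, $B$ does not depend on the subsequence.

Insert the factor $\theta^L$ into (23). This gives
$$\mathbf E\big[\theta^L\chi(X'_1);\ X_1-X'_1>\delta y\big]\to-B'(y)\int\chi g .$$
The variables $(X_1-X'_1)/\delta$ are tight, so we may let $y\to-\infty$ and replace $X'_1$ by $X_1$. The law of $X_1$ is fixed and $\mathbf E\Lambda(X_1)=1$, so we may then approximate $\Lambda$ by functions $\chi$. Thus (33) tends to $-B'(-\infty)$.

Finally, $-B'=B/(M+3\kappa)$, and $A/M\to1$ at $-\infty$. Substituting $v=2\sqrt3\sinh t$ in (37), we find
$$-B'(-\infty)=\exp\left(-\int\frac{\mu\,dt}{\mu+\cosh t}\right).$$
Since $\theta^{2\ell}=\exp(-4\mu\sqrt{\varepsilon/3}\,\ell)$, this proves (8).

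The limit law has mean $\int dt/\cosh t=\pi$. This agrees with (6), which was obtained by a different calculation: $\varepsilon N$ chains of mean length $\frac\pi4\sqrt{3/\varepsilon}$ contain $\frac\pi4\sqrt{3\varepsilon}\,N$ men.

## References

[1] M. Mézard and G. Parisi, Replicas and optimization, *J. Physique Lett.* **46** (1985) L771.

[2] G. Parisi, A conjecture on random bipartite matching, arXiv:cond-mat/9801176.

[3] V. S. Dotsenko, Exact solution of the random bipartite matching model, arXiv:cond-mat/9911477.

[4] D. J. Aldous, The $\zeta(2)$ limit in the random assignment problem, *Random Structures Algorithms* **18** (2001) 381.

[5] S. Linusson and J. Wästlund, A proof of Parisi's conjecture on the random assignment problem, *Probab. Theory Related Fields* **128** (2004) 419.

[6] C. Nair, B. Prabhakar and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, *Random Structures Algorithms* **27** (2005) 413.

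[7] J. Wästlund, Moment generating functions in combinatorial optimization: bipartite matching, arXiv:2602.07563.

[8] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.

[9] Y. Xu, Random matching between distinct distributions in two dimensions, arXiv:2610.40509.

[10] A. J. Bray and M. A. Moore, Chaotic nature of the spin-glass phase, *Phys. Rev. Lett.* **58** (1987) 57.

[11] S. Chatterjee and S. Ray, On the stability of solutions to random optimization problems under small perturbations, arXiv:2410.21513.

[12] J. Houdayer and O. C. Martin, Droplet phenomenology and mean field in a frustrated disordered system, *Phys. Rev. Lett.* **81** (1998) 2554.

[13] D. J. Aldous and A. G. Percus, Scaling and universality in continuous length combinatorial optimization, *Proc. Natl. Acad. Sci. USA* **100** (2003) 11211.

[14] S. Caracciolo, G. Sicuro and A. Sportiello, Spanning trees in the Assignment Problem: two theorems and two conjectures, arXiv:2608.22308.

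[15] L. Gálfi and Z. Rácz, Properties of the reaction front in an $A+B\to C$ type reaction-diffusion process, *Phys. Rev. A* **38** (1988) 3151.

[16] D. J. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Ann. Appl. Probab.* **15** (2005) 1047.

[17] A. Bandyopadhyay, Endogeny for the logistic recursive distributional equation, *Z. Anal. Anwend.* **30** (2011) 237.

[18] J. Wästlund, Replica symmetry of the minimum matching, *Ann. of Math.* **175** (2012) 1061.

[19] J. Salez and D. Shah, Belief propagation: an asymptotically optimal algorithm for the random assignment problem, *Math. Oper. Res.* **34** (2009) 468.

[20] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
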